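\documentclass{article}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{A short proof of the asymptotic mean squared error of the direct kernel estimator of hazard ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The direct kernel estimator of the hazard ratio has a smaller asymptotic variance than the naive one. Moriyama and Maesono \cite{mm} obtained its mean squared error ($MSE$) by expanding the kernel in a series and evaluating moments of multiple sums. In this paper we give a short and elementary proof which needs neither step. The estimator is an ordinary kernel density estimator of transformed observations, and a change of variables in the plane shows that any two of them are almost independent. The usual calculation of bias and variance then applies. The proof uses no smoothness of the kernel, and it improves the remainder from $O(h^6+n^{-1}h^{-1/2})$ to $O(h^6+n^{-1}\log n)$.
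\end{abstract}

\section{Introduction}

The $MSE$ of a kernel density estimator has been known since Rosenblatt \cite{rosenblatt}, and it takes only a few lines to derive because the summands are independent. Watson and Leadbetter \cite{wl} have estimated the hazard ratio by dividing such an estimator by an estimator of the survival function. For a ratio of two densities, \'{C}wik and Mielniczuk \cite{cm} have avoided the division. Their `direct' method first transforms the data by an empirical function and then smooths them, and its $MSE$ has been studied by Chen, Hsu and Liaw \cite{chl}.

Moriyama and Maesono \cite{mm} have carried this method over to the hazard ratio, and their main result is an expansion of the $MSE$. The difficulty is that every summand of a direct estimator depends on the whole sample. They treat this dependence by a Taylor series of the kernel, and theirs is the only proof known to us. (We refer throughout to the arXiv paper, and have not been able to consult the later journal article \cite{mm2}.) Here we leave the kernel untouched. The $MSE$ involves only two summands at a time, so it is enough to know the joint density of two transformed observations, which is easy to find once the other $n-2$ observations are fixed.

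In Section 2 we recall the estimator, and state the expansion together with the density estimate behind it. In Section 3 we compare the two proofs and their conditions. All proofs are collected in the Appendices.

\section{Hazard ratio estimator and asymptotic properties}

\subsection{Hazard ratio estimator}

Let $X_1,\cdots,X_n$ be a random sample from a distribution function $F$ with density $f$, and let $F_n$ be the empirical distribution function. We write $m=1-F$, and estimate the hazard ratio $H=f/m$ at a point $x_0$ where $f(x_0)>0$. The kernel $K$ is a real Borel function with $\int K(u)du=1$, and the bandwidth satisfies $h\to0$ and $nh\to\infty$. Put
$$M(y)=\int_{x_0}^y m(t)dt,\qquad M_n(y)=\int_{x_0}^y\{1-F_n(t)\}dt,\qquad U_i=M_n(X_i).$$
In the notation of \cite{mm}, $M_n(y)=y-\eta_n(y)-\{x_0-\eta_n(x_0)\}$, and so their direct estimator is
$$\widehat{H}(x_0)=\frac1{nh}\sum_{i=1}^nK\left(\frac{U_i}{h}\right).$$

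The $U_i$ are the total time on test statistics, measured from $x_0$. Their connection with the hazard ratio is classical (see Barlow and Campo \cite{bc}). In the form used in \cite{mm}, it says that $M(X_1)$ has the density
$$p(s)=H(M^{-1}(s))$$
near $s=0$. Since $M'=m$ and $m'=-f$, the chain rule gives
\begin{equation}\label{deriv}
p(0)=H(x_0),\qquad
p''(0)=\left[\frac1m\left(\frac{mf'+f^2}{m^3}\right)'\right](x_0)
=\left[\frac{m^2f''+4mff'+3f^3}{m^5}\right](x_0).
\end{equation}

\subsection{Asymptotic properties}

We write $A_{i,j}=\int K^i(u)u^jdu$ and $\varepsilon=(n^{-1}\log n)^{1/2}$. The following is Theorem 1 of \cite{mm} with a sharper remainder.

\begin{theorem}
Suppose that {\rm(i)} $f$ is four times continuously differentiable at $x_0$, {\rm(ii)} $K$ is symmetric and vanishes outside $[-d,d]$ for some $d>0$, and {\rm(iii)} $A_{2,0}<\infty$. If at least one of $K$ and $f$ is bounded, then
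\begin{eqnarray}
E\{\widehat{H}(x_0)-H(x_0)\}^2
&=&\frac{h^4}{4}A_{1,2}^2\left[\frac{\{m(mf''+4ff')+3f^3\}^2}{m^{10}}\right](x_0)\nonumber\\
&&+\frac{A_{2,0}}{nh}H(x_0)+O\left(h^6+\frac{\log n}{n}\right).\label{mse}
\end{eqnarray}
In particular, the remainder is $O(h^6+n^{-1}h^{-1/2})$.
\end{theorem}

The finiteness of $A_{1,4}$, which is assumed in \cite{mm}, follows from (ii) and (iii). Boundedness of $K$ is implicit there, because the compactly supported kernel is differentiated. We will see in Section 3 that the expansion can be false when both $K$ and $f$ are unbounded.

Theorem 1 rests on the next result, in which the kernel does not appear. It says that near the origin $U_1$ and $U_2$ behave like independent variables with density $p$.

\begin{theorem}
Suppose that {\rm(i)} holds, and let $d>0$. For all large $n$ there is an event $\Omega$, determined by $X_3,\cdots,X_n$, with $P(\Omega^c)=O(n^{-3})$ and the following property. Conditionally on $\Omega$, the laws of $U_1$ on $[-dh,dh]$ and of $(U_1,U_2)$ on $[-dh,dh]^2$ have densities $p_1$ and $p_2$ which satisfy, uniformly,
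\begin{eqnarray}
p_1(s)&=&p(s)+O(h\varepsilon+\varepsilon^2),\label{one}\\
p_2(s_1,s_2)&=&p_1(s_1)p_1(s_2)+O(\varepsilon^2).\label{two}
\end{eqnarray}
\end{theorem}

\section{Comparison of proofs and conditions}

The proof in \cite{mm} starts from a series $\widehat{H}(x_0)=J_1+J_2+J_3+\cdots$, where $J_k$ contains the $(k-1)$-th derivative of $K$. The second moment of $J_2$ is a fourfold sum, which is divided according to the coincidences among its indices, and the terms from $J_3$ on are said to be negligible by similar calculations. We keep their evaluation of $J_1$, which is Rosenblatt's calculation for the density $p$. Everything concerning $J_2,J_3,\cdots$ is replaced by Theorem 2, whose proof uses a binomial tail bound and a $2\times2$ Jacobian. No series is left to control. Since $K$ is never differentiated, the proof covers the uniform kernel, and also the Epanechnikov kernel of the numerical study in \cite{mm}, which has corners at $\pm d$. We do not revisit the results of \cite{mm} on asymptotic normality and higher-order bias.

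The next theorem is not needed for Theorem 1. It describes the only case left by a literal reading of (i)--(iii), that of an unbounded kernel together with an unbounded density.

\begin{theorem}
There are $K$, $f$ and $x_0$ satisfying {\rm(i)--(iii)} for which the $MSE$ is infinite for all $n\ge2$ and $h>0$. However, under {\rm(i)--(iii)} alone, {\rm(\ref{mse})} holds after an event of exponentially small probability is removed from the expectation.
\end{theorem}

\section{Appendices: Proofs of Theorems}

By a translation we may take $x_0=0$. Throughout, $n$ is large, and the constants in $O(\cdot)$ are non-random and depend only on $f$, $K$ and $d$. We write $E_\Omega$ for the conditional expectation given $\Omega$, and $I(\cdot)$ for an indicator.\bigskip

\noindent\textbf{Proof of Theorem 1}\medskip

Put $\xi_i=h^{-1}K(U_i/h)-p(0)$. These variables are exchangeable, so the $MSE$ equals $E[Z]$, where
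$$Z=\frac1n\xi_1^2+\left(1-\frac1n\right)\xi_1\xi_2.$$
Take $\Omega$ from Theorem 2. Given $\Omega$, $\xi_1$ and $\xi_2$ still have the same law. By (i), $p$ has a bounded fourth derivative near $0$, and by (ii), $A_{1,1}=A_{1,3}=0$. Hence (\ref{one}) and (\ref{two}) give
\begin{eqnarray*}
E_\Omega[\xi_1]&=&\int K(u)p_1(hu)du-p(0)=\frac{h^2}{2}A_{1,2}\,p''(0)+O(h^4+h\varepsilon+\varepsilon^2),\\
E_\Omega[\xi_1^2]&=&\frac1h\int K^2(u)p_1(hu)du+O(1)=\frac{A_{2,0}}{h}p(0)+O\left(1+\frac{\varepsilon^2}{h}\right),\\
E_\Omega[\xi_1\xi_2]&=&(E_\Omega[\xi_1])^2+\iint K(u)K(v)\{p_2(hu,hv)-p_1(hu)p_1(hv)\}du\,dv\\
&=&(E_\Omega[\xi_1])^2+O(\varepsilon^2).
\end{eqnarray*}
Since $2h^3\varepsilon\le h^6+\varepsilon^2$ and $nh\to\infty$, we obtain
$$E_\Omega[Z]=\frac{h^4}{4}A_{1,2}^2\{p''(0)\}^2+\frac{A_{2,0}}{nh}p(0)+O(h^6+\varepsilon^2),$$
which is the right side of (\ref{mse}) by (\ref{deriv}).

On $\Omega^c$ we only need the crude bound
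\begin{equation}\label{crude}
E[\xi_1^2\mid X_2,\cdots,X_n]=O(n^2).
\end{equation}
For bounded $K$ it follows from $h^{-1}=O(n)$. For bounded $f$, regard
$$U_1=\frac1n\Bigl[\max(X_1,0)+\sum_{j\ge2}\{\min(X_1,X_j)-\min(0,X_j)\}\Bigr]$$
as a function of $X_1$. Its slope is at least $1/n$, except on the possibly empty interval $[\max_{j\ge2}X_j,0]$, where it vanishes. So the conditional mean of $K^2(U_1/h)$ is at most $K^2(0)+nhA_{2,0}\sup f$, and (\ref{crude}) follows again.

Now $|Z|\le\xi_1^2+\xi_2^2$, and $\Omega$ depends only on $X_3,\cdots,X_n$. Thus (\ref{crude}) and symmetry give $E[|Z|I(\Omega^c)]=O(n^2)P(\Omega^c)=O(n^{-1})$. Therefore $E[Z]=E_\Omega[Z]+O(n^{-1})$, which proves (\ref{mse}). The last assertion holds because $\max(h^6,n^{-1}h^{-1/2})\ge n^{-12/13}$ for every $h>0$.\bigskip

\noindent\textbf{Proof of Theorem 2}\medskip

Since $f$ is positive near $0$, we have $m(0)>0$. Choose $\delta,c>0$ such that $f$ is Lipschitz and $m\ge2c$ on $D=[-\delta,\delta]$. Leaving out $X_1$ and $X_2$, we define
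$$\ell(y)=\frac1n\sum_{j=3}^nI(X_j>y),\qquad L(y)=\int_0^y\ell(t)dt.$$

\emph{The event $\Omega$.} By Bernstein's inequality (see \cite[Chapter 2]{blm}), a binomial variable $N$ with mean $\mu$ satisfies
\begin{equation}\label{bern}
|N-\mu|\le\sqrt{2\mu t}+t
\end{equation}
with probability at least $1-2e^{-t}$, for each $t>0$. Divide $D$ into $\lceil\varepsilon^{-2}\rceil\le n$ equal cells with endpoints $a_k$. Let $\Omega$ be the event that (\ref{bern}) holds with $t=4\log n$ for the number of $X_3,\cdots,X_n$ in every cell $(a_{k-1},a_k]$ and in every half-line $(a_k,\infty)$. Then $P(\Omega^c)=O(n^{-3})$. On $\Omega$, the monotone function $\ell$ varies by $O(\varepsilon^2)$ over each cell, and $\ell(a_k)=m(a_k)+O(\varepsilon)$. It follows that, for $y,z\in D$,
\begin{equation}\label{good}
\ell(y)=m(y)+O(\varepsilon),\qquad \ell(y)\ge c,\qquad
\frac{f(y)}{\ell(y)}-\frac{f(z)}{\ell(z)}=O(|y-z|+\varepsilon^2).
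\end{equation}
In particular, $L^{-1}:[-c\delta,c\delta]\to D$ is well defined and has Lipschitz constant $1/c$. We put
$$q(s)=\left[\frac f\ell\right](L^{-1}(s)).$$

\emph{The change of variables.} Fix values of $X_3,\cdots,X_n$ for which $\Omega$ occurs. If $(X_1,X_2)=(y_1,y_2)$, then $(U_1,U_2)=(s_1,s_2)$ with
\begin{equation}\label{map}
s_1=L(y_1)+r(y_1,y_2),\qquad s_2=L(y_2)+r(y_2,y_1),
\end{equation}
where $r(y,z)=n^{-1}\{\max(y,0)+\min(y,z)-\min(0,z)\}$. The function $r$ is continuous and piecewise linear, its partial derivatives are at most $2/n$ in absolute value, and $r(y,z)$ lies between $0$ and $2y/n$.

Let $|s_1|,|s_2|\le dh$. Since $L(y)$ and $r(y,z)$ never have opposite signs, any solution of (\ref{map}) has $|L(y_i)|\le dh<c\delta$, and so it lies in $D^2$. The solutions are therefore the fixed points of
$$(y_1,y_2)\mapsto\Bigl(L^{-1}(s_1-r(y_1,y_2)),\ L^{-1}(s_2-r(y_2,y_1))\Bigr).$$
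This map sends $D^2$ into itself, because $dh+2\delta/n\le c\delta$, and it is a contraction with constant $O(n^{-1})$. Hence (\ref{map}) has exactly one solution, and $y_i=L^{-1}(s_i)+O(n^{-1})$.

On $D^2$ the transformation (\ref{map}) is affine on each of finitely many polygons, with Jacobian $\ell(y_1)\ell(y_2)+O(n^{-1})\ge c^2/2$. So, by (\ref{good}), $(U_1,U_2)$ has on $[-dh,dh]^2$ the conditional density
$$\frac{f(y_1)f(y_2)}{\ell(y_1)\ell(y_2)+O(n^{-1})}=q(s_1)q(s_2)+O(\varepsilon^2).$$
If we also fix $X_2=y_2\in{\bf R}$, the first equation of (\ref{map}) has in the same way one solution $y_1=L^{-1}(s_1)+O(n^{-1})$, and $U_1$ has the conditional density $f(y_1)/\{\ell(y_1)+O(n^{-1})\}=q(s_1)+O(\varepsilon^2)$. Averaging over the fixed observations, we get
\begin{equation}\label{mix}
p_1(s)=E_\Omega[q(s)]+O(\varepsilon^2),\qquad
p_2(s_1,s_2)=E_\Omega[q(s_1)q(s_2)]+O(\varepsilon^2).
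\end{equation}

\emph{The mean and covariance of $q$.} For $|s|\le dh$, the point $x=M^{-1}(s)$ is non-random and of order $O(h)$. On $\Omega$, integrating the first relation of (\ref{good}) from $0$ to $x$ gives $L(x)=s+O(h\varepsilon)$, and so $L^{-1}(s)=x+O(h\varepsilon)$. Using (\ref{good}) once more, we have
\begin{equation}\label{lin}
q(s)=\frac{f(x)}{\ell(x)}+O(h\varepsilon+\varepsilon^2)
=p(s)\left\{1+\frac{m(x)-\ell(x)}{m(x)}\right\}+O(h\varepsilon+\varepsilon^2).
\end{equation}
Since $E_\Omega[\ell(x)]=E[\ell(x)]+O(n^{-3})=m(x)+O(n^{-1})$, (\ref{mix}) and (\ref{lin}) give (\ref{one}). By (\ref{lin}), $q(s)$ is also within $O(\varepsilon)$ of the constant $p(s)$ on $\Omega$. Hence the covariance of $q(s_1)$ and $q(s_2)$ given $\Omega$ is $O(\varepsilon^2)$, and (\ref{mix}) gives (\ref{two}).\bigskip

\noindent\textbf{Proof of Theorem 3}\medskip

For the example we take $x_0=1/2$, and let $f(x)=\frac16|x|^{-2/3}$ and $K(x)=\frac3{10}|x|^{-2/5}$ for $0<|x|<1$, both being $0$ elsewhere. For $0<\rho<\min(1/2,nh)$, the event
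$$X_3,\cdots,X_n<0<X_1<X_2<\rho$$
has probability $2^{-n-1}\rho^{2/3}$. On this event $U_1=-(X_2-X_1)/n$, so that $\widehat{H}(x_0)\ge C\rho^{-2/5}$ with $C>0$ depending only on $n$ and $h$. Hence $E[\widehat{H}^2(x_0)]\ge2^{-n-1}C^2\rho^{-2/15}$, which tends to infinity as $\rho\to0$.

For the second assertion we return to $x_0=0$ and put $\Omega^*=\{1-F_n(\delta)\ge c\}$. This event is symmetric in the observations and contains $\Omega$. Its complement has exponentially small probability by (\ref{bern}), because $m(\delta)\ge2c$. By the symmetry,
$$E[\{\widehat{H}(0)-H(0)\}^2I(\Omega^*)]=E[ZI(\Omega^*)].$$
On $\Omega^*$, $K(U_1/h)$ vanishes unless $X_1\in D$, where $f$ is bounded. So (\ref{crude}) holds for $\xi_1^2I(\Omega^*)$, by the same argument with $\sup_Df$ in place of $\sup f$. As before, $E[ZI(\Omega^*)]=E_\Omega[Z]+O(n^{-1})$, and the evaluation of $E_\Omega[Z]$ used only (i)--(iii).

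\end{document}
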